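# On the efficiency of sample means for detecting *weak* changes in CHARN models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare CUSUM tests computed from the raw observations with the optimal likelihood-ratio test for weak changes in the intercept of a CHARN model. For first-order models with bounded volatility that contract in mean square, the Pitman efficiency of the CUSUM has a positive lower bound free of the autoregression function, however close the model is to a unit root. The Lipschitz constant one is critical: immediately above it, there are geometrically ergodic threshold models in which the efficiency is zero. For Gaussian noise and constant volatility, the least efficiency near a unit root is exactly $1/2$ for the CUSUM and exactly $3/4$ for Wilcoxon scores, and no Lipschitz scores guarantee more than $\pi/4$. An explicit bound is also given for models of any order.

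**Running headline.** Efficiency of the CUSUM in CHARN models

## 1 Introduction

The subject of this paper is the power lost when weak changes in a Conditional Heteroscedastic AutoRegressive Nonlinear (CHARN) model are sought with sample means. A change is called weak when the intercept moves by an amount of order $n^{-1/2}$. Ngatchou-Wandji and Ltaifa (2021) construct a locally asymptotically optimal test for such changes, on the grounds that standard methods may overlook them. Their implementation nevertheless estimates the changes by differences of segment means, the quantities on which CUSUM methods are built. In a nonlinear model the intercept is not the mean. One may therefore ask whether a weak change shows in the sample means at all, and how much of the optimal power they retain.

Change-point methods for time series are surveyed in Aue and Horváth (2013). Kirch and Tadjuidje Kamgaing (2012) and Mohr and Neumeyer (2020) study tests based on the residuals of a fitted nonlinear autoregression. Francq, Trapani and Zakoïan (2025) optimize the weights of a CUSUM for a parametric conditional mean. Salman, Ngatchou-Wandji and Khraibani (2024) extend the likelihood-ratio approach to further piecewise CHARN models. All these methods fit the dynamics. Dehling, Rooch and Taqqu (2017) and Tewes (2015) compare the local powers of tests that fit no dynamics, for long-memory series in which the change is not fed back through a recursion.

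Worst-case efficiency bounds go back to Hodges and Lehmann (1956) and Chernoff and Savage (1958), and Hallin (1994) gives one for linear time series. In those results the worst case is taken over the noise density. We know of none in which it is taken over nonlinear dynamics.

We obtain such bounds here. The simplest one involves the contraction constant and vanishes as that constant tends to one. Our main result is that, for first-order models, the efficiency itself stays away from zero up to this boundary, and can be exactly zero beyond it. We also find the exact worst case for highly persistent series. The proof rests on a variance bound valid uniformly over all contractions, monotone or not. It shows that only one degenerate regime matters. In that regime, for constant volatility, the rescaled stationary law becomes log-concave, and the constants $1/2$ and $3/4$ come from inequalities for such laws.

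Section 2 sets out the models and defines the efficiency. The results are stated in Section 3 and illustrated in Section 4. They are proved in Section 5.

## 2 Comparing tests in contiguous CHARN models

### 2.1 The notation

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. For a density $f$, put $\phi_f=-f'/f$ and $I(f)=\int\phi_f^2f$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Expectations and the $L^2$ norm $\|\cdot\|$ refer to the stationary model without change. Unless stated otherwise, $C$ and $c$ are positive constants depending only on the density $f$ and the number $R$ below.

### 2.2 The models and the assumptions

We consider
$$X_t=T(Z_{t-1})+n^{-1/2}b(t/n)+V(Z_{t-1})\varepsilon_t,\qquad 1\le t\le n,\tag{1}$$
where $Z_t=(X_t,\dots,X_{t-p+1})^\top$ and the $\varepsilon_t$ are iid with density $f$, independent of $Z_0$. The step function $b$ takes the values $\beta_1,\dots,\beta_{k+1}$ on consecutive intervals of lengths $\alpha_1,\dots,\alpha_{k+1}$. This is the hypothesis $H_\beta^{(n)}$, and $H_0$ corresponds to $b=0$. In both cases $Z_0$ has the stationary law under $H_0$. We denote by $F$ the distribution function of $X_0$. The assumptions are the following.

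- $(A_1)$: $f$ is positive and log-concave, with mean 0, variance 1 and $I(f)<\infty$.
- $(A_2)$: $1\le V\le R$.
- $(A_3)$: There are $a_1,\dots,a_p\geq0$ with $\rho=\sum_i a_i<1$ such that
$$\big\{[T(z)-T(z')]^2+[V(z)-V(z')]^2\big\}^{1/2}\le\sum_{i=1}^pa_i|z_i-z_i'|.$$

**Remark 1.**

(i) $(A_1)$ covers Gaussian, logistic and Laplace noises. It implies exponential tails and the Poincaré inequality $\operatorname{Var}\psi(\varepsilon_1)\le c_fE\psi'(\varepsilon_1)^2$, with $c_f\le12$ (Bobkov, 1999). In the Gaussian case $c_f=I(f)=1$.

(ii) The lower bound 1 in $(A_2)$ only fixes the unit of measurement.

(iii) $(A_3)$ is the usual mean-square contraction condition. It gives a stationary ergodic solution (Doukhan and Wintenberger, 2008). By $(A_1)$ and $(A_2)$, all its moments are finite.

### 2.3 The gain and the efficiency

Let $P$ be the transition operator of $(Z_t)$ under $H_0$. Call $h:\mathbb R\to\mathbb R$ *admissible* if the Poisson equation
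$$g(z)-Pg(z)=h(z_1)-Eh(X_0)\tag{2}$$
has a square-integrable solution. By ergodicity, this solution is unique up to a constant.

Under $(A_3)$, two paths driven by the same noise approach each other geometrically in $L^2$. Hence every Lipschitz $h$ is admissible, with the Lipschitz solution $g(z)=\sum_{t\ge0}\{E[h(X_t)\mid Z_0=z]-Eh(X_0)\}$.

Define
$$d_t(h)=g(Z_t)-Pg(Z_{t-1}),\qquad S_t=\frac1{V(Z_{t-1})}\,\phi_f\Big(\frac{X_t-T(Z_{t-1})}{V(Z_{t-1})}\Big),$$
$$\sigma(h)=\|d_1(h)\|,\qquad M(h)=E[d_1(h)S_1],\qquad \mu=ES_1^2=I(f)\,EV^{-2}(Z_0),$$
and, when $\sigma(h)>0$,
$$e(h)=\frac{M(h)^2}{\mu\,\sigma(h)^2}\in[0,1].$$
Here $\sigma(h)^2$ is the long-run variance of $h(X_t)$, and we call $M(h)$ the *gain*. The map $\sigma$ is a seminorm, $M$ is linear, and $|M(h)|\le I(f)^{1/2}\sigma(h)$. For $h(x)=x$ we simply write $\sigma$, $M$ and $e$.

The choice $h=F$ gives the linear part of the Wilcoxon change-point statistic (see Dehling et al., 2015). The choice $h=J\circ F$ corresponds to a general score function $J$.

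## 3 The theoretical results

### 3.1 A local power result

The following standard consequence of Le Cam's theory identifies $e(h)$ as a Pitman efficiency.

**Proposition 1.** *Assume $(A_1)$, $(A_2)$, and that $(Z_t)$ is stationary and ergodic under $H_0$. Let $h$ be admissible with $\sigma(h)>0$. Under $H_\beta^{(n)}$, each of the following holds in $D[0,1]$, with $\mathbb B$ a standard Brownian motion:*
$$\frac1{\sqrt{\mu n}}\sum_{t\le ns}S_t\ \Rightarrow\ \mathbb B(s)+\sqrt\mu\int_0^sb,$$
$$\frac1{\sigma(h)\sqrt n}\sum_{t\le ns}[h(X_t)-Eh(X_0)]\ \Rightarrow\ \mathbb B(s)+\operatorname{sign}(M(h))\sqrt{e(h)\mu}\int_0^sb.$$

**Proof.** See Appendix. ∎

Thus a test built on the partial sums of $h(X_t)$ behaves like the same test built on the likelihood scores, with the changes multiplied by $\pm\sqrt{e(h)}$. The unknown mean cancels from contrasts between segments, and $\sigma(h)$ may be replaced by a consistent estimator.

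In particular, put $\varpi^2=\mu\sum_j\alpha_j\beta_j^2$. The optimal power found by Ngatchou-Wandji and Ltaifa is $1-\Phi(z_\alpha-\varpi)$. If $M(h)\ge0$, the same weights $b(t/n)$ applied to $h(X_t)-Eh(X_0)$ give the power
$$1-\Phi\big(z_\alpha-\sqrt{e(h)}\,\varpi\big).\tag{3}$$
For independent data, and for linear autoregressions with constant volatility, $e=1/I(f)$.

### 3.2 The models of arbitrary order

**Theorem 1.** *Under $(A_1)$–$(A_3)$,*
$$\frac1{1+\rho}\le M\le\frac1{1-\rho},\qquad e\ge\frac{1-\rho^2}{c_fR^2I(f)}.$$
*In particular, $e\ge1-\rho^2$ for Gaussian noise and constant volatility.*

**Proof.** See Appendix. ∎

The two bounds on the gain are attained by $T(x)=\mp\rho x$.

### 3.3 The first-order models

Let $\mathcal C(f,R)$ be the class of all models with $p=1$ that satisfy $(A_1)$–$(A_3)$ for some $\rho<1$. The bound of Theorem 1 is not uniform over this class, but a uniform bound exists.

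**Theorem 2.** *For every $f$ satisfying $(A_1)$ and every $R\ge1$,*
$$\inf_{\mathcal C(f,R)}e>0.$$

**Proof.** See Appendix. ∎

The class cannot be enlarged to any Lipschitz constant above one.

**Theorem 3.** *Assume $(A_1)$. Let $1<L<2$ and $2-L<\theta<1/L$. The threshold model*
$$X_t=\gamma+LX_{t-1}^--\theta X_{t-1}^++\varepsilon_t\tag{4}$$
*has an $L$-Lipschitz autoregression function and is geometrically ergodic for every $\gamma$. There is a value of $\gamma$ at which $M=e=0$, and another at which $M<0$.*

**Proof.** See Appendix. ∎

At the first of these values, the CUSUM process has its null limit under every weak change. The likelihood-ratio test has there the same power as for independent data.

We now take $V\equiv1$ and let the series become persistent. Put
$$e_*=\lim_{\varrho\uparrow1}\ \inf\big\{I(f)\,e:\ \text{models in }\mathcal C(f,1)\text{ with }\operatorname{Corr}(X_0,X_1)\ge\varrho\big\}.$$
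For a nonconstant Lipschitz function $J$ on $[0,1]$, define $e_*(J)$ in the same way, with $e(J\circ F)$ in place of $e$.

**Theorem 4.** *Assume $(A_1)$.*

*(i) $e_*=1/2$.*

*(ii) For the Wilcoxon scores $J(s)=s$, $e_*(J)=3/4$.*

*(iii) For every nonconstant Lipschitz $J$, $e_*(J)\le\pi/4$.*

*The values in (i) and (ii) are approached by $T(x)=(1-\delta^3)(x-\delta)^+$ as $\delta\downarrow0$.*

**Proof.** See Appendix. ∎

**Remark 2.**

(i) The least favourable model is essentially the waiting-time recursion of a queue in heavy traffic. For this particular model, the value $1/2$ agrees with the known mean and asymptotic variance of reflected Brownian motion (Whitt, 1989).

(ii) The upper bound on $V$ cannot be dropped from Theorem 2. For $T=0$ and $V^2(x)=1+\rho^2x^2$, one has $I(f)e=(1-\rho^2)/EV^{-2}(X_0)$. This tends to 0 as $\rho\uparrow1$, because $X_0^2$ is stochastically dominated by the strictly stationary solution at $\rho=1$.

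## 4 Practical considerations

### 4.1 Some examples

Take Gaussian noise. The simulations of Ngatchou-Wandji and Ltaifa include the model $T(x)=0.5x$, $V=1$. There $e=1$, so sample means lose no local power. However $M=2$, so differences of segment means are centred at twice the changes in the intercept.

Their exponential autoregressive model has $T(x)=0.5x+0.2x^2e^{-50x^2}$ and $V^2(x)=0.1+0.0025x^2e^{-x^2}$. After rescaling, it satisfies our assumptions with $\rho=0.52$ and $R^2=1.01$. Theorem 1 gives $e\ge0.72$.

Table 1 lists limiting efficiencies for three persistent models, computed from formula (12) below.

| $T(x)/(1-\delta^3)$ | Limit law of $\delta X_0$ | CUSUM | Wilcoxon |
|---|---|---|---|
| $\max\{-1/\delta,\min(x,1/\delta)\}$ | uniform | $5/6$ | $5/6$ |
| $(x-\delta)^+-(x+\delta)^-$ | Laplace | $4/5$ | $27/28$ |
| $(x-\delta)^+$ | exponential | $1/2$ | $3/4$ |

*Table 1: Efficiencies as $\delta\downarrow0$.*

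Suppose the optimal test has power 0.95 at level 5%. In the least favourable persistent limit, (3) gives the power 0.75 with sample means and 0.89 with Wilcoxon scores.

### 4.2 Concluding remarks

In contracting first-order models with a given noise and a given bound on the volatility, ignoring the dynamics costs at most a bounded factor in sample size. Without contraction, sample means can miss a weak change entirely or reverse its sign.

Some questions are left open. The constant of Theorem 2 comes from a compactness argument and is not explicit. Theorem 4 shows that it is at most $1/(2I(f))$, but we do not claim equality. We do not know whether Theorem 2 holds for $p\ge2$. Finally, all the efficiencies are computed with $n\to\infty$ for a fixed model, and the unit root is approached afterwards.

## 5 Appendix: Proofs

### 5.1 Proof of Proposition 1

Under $H_0$, the log-likelihood ratio equals $n^{-1/2}\sum_tb(t/n)S_t-\varpi^2/2+o_P(1)$. For smooth $f$ this is Theorem 1 of Ngatchou-Wandji and Ltaifa (2021). For finite Fisher information it follows from the quadratic mean differentiability of the location family, as in Swensen (1985).

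By (2),
$$\sum_{t\le j}[h(X_t)-Eh(X_0)]=\sum_{t\le j}d_t(h)+Pg(Z_0)-Pg(Z_j).$$
The last two terms are $o_P(\sqrt n)$ uniformly in $j\le n$, by stationarity and square integrability. The pairs $(d_t(h),S_t)$ are stationary ergodic martingale differences, with variances $\sigma(h)^2$ and $\mu$ and covariance $M(h)$. The martingale invariance principle and Le Cam's third lemma give the result. ∎

### 5.2 Proof of Theorem 1

Let $g$ be the Lipschitz solution of (2) for $h(x)=x$, and put $u=\partial_1g$. Conditionally on $Z_0$, integration by parts and the Poincaré inequality give
$$M=Eu(Z_0),\qquad\sigma^2\le c_fR^2\|u\|^2.\tag{5}$$

Equation (2) reads
$$g(z)=z_1-EX_0+Eg\big(T(z)+V(z)\varepsilon_1,z_1,\dots,z_{p-1}\big).$$
All the functions involved are Lipschitz, and $Z_0$ and $Z_1$ have densities. We may therefore differentiate under the expectation at almost every $z$. With $\partial_{p+1}g=0$, this gives
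$$\partial_ig(Z_0)=\mathbf 1_{\{i=1\}}+E\big[\{\partial_iT(Z_0)+\partial_iV(Z_0)\varepsilon_1\}u(Z_1)+\partial_{i+1}g(Z_1)\,\big|\,Z_0\big].$$

By $(A_3)$, $(\partial_iT)^2+(\partial_iV)^2\le a_i^2$. The conditional Cauchy–Schwarz inequality and stationarity then yield
$$\|\partial_ig-\mathbf 1_{\{i=1\}}\|\le a_i\|u\|+\|\partial_{i+1}g\|.$$
Summing over $i$, we obtain $\|u-1\|\le\rho\|u\|$. Hence
$$(1-\rho^2)M^2\le(1-\rho^2)\|u\|^2\le2M-1\le M^2.$$
This shows that $M>0$ and $|M-1|\le\rho M$, which is the first assertion. It also shows that $\|u\|^2\le M^2/(1-\rho^2)$. The second assertion follows from (5) and $\mu\le I(f)$. ∎

### 5.3 Proof of Theorem 2

Translate the state so that the fixed point of $T$ is 0, and put
$$\kappa(x)=x-T(x),\qquad\ell(x)=x+T(x).$$
Both functions are increasing and vanish at 0, so $\kappa\ell=x^2-T^2\ge0$.

Let $r_0\ge2$ be a constant, fixed in the proof of Lemma 1. Define the *scale* $r$ of the model as the smallest $r\ge r_0$ such that
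$$\min\{\kappa(r),\ -\kappa(-r),\ \ell(r)-\ell(-r)\}\ge1/r.\tag{6}$$
Put $w(x)=1+|x|/r$. Inside expectations, functions are evaluated at $X_0$.

**Lemma 1.** *One has $Ew^5\le C$ and $E(1+\kappa\ell)w^2\le C$. Every measurable $h$ with $|h|\le w+\kappa\ell$ is admissible and satisfies*
$$\sigma(h)^2\le Cr^2E(|h|w^2).\tag{7}$$

**Proof.** *A drift inequality.* By (6), either $\ell(r)\ge1/(2r)$ or $\ell(-r)\le-1/(2r)$. The two cases are symmetric, so assume the first and put $a=1/(8r)$. We have $|T(x)|\le|x|$ everywhere, and
$$-x+\tfrac1{2r}\le T(x)\le x-\tfrac1r\quad(x\ge r),\qquad x+\tfrac1r\le T(x)\le-x\quad(x\le-r).$$
Consequently,
$$|T(x)-a|\le|x-a|+\Delta(x),\qquad\Delta(x)=\begin{cases}1/(4r),&|x|<r,\\-1/(4r),&|x|\ge r.\end{cases}\tag{8}$$

*The moments.* Expand $E(X_1-a)^6$, and use (8) and stationarity. This gives
$$-E\big[\Delta(X_0)|X_0-a|^5\big]\le C\{1+E(X_0-a)^4\}.$$
Hence $\xi=|X_0-a|/r$ satisfies $E\xi^5\le C(1+E\xi^4)$, and so $Ew^5\le C$. Stationarity also gives
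$$E\kappa=0,\qquad E\kappa\ell=EV^2\le R^2,\qquad E(\kappa\ell X_0^2)\le E(X_0^4-T^4)\le Cr^2.\tag{9}$$
This proves the second moment bound.

*A Lyapunov function.* Choose a smooth function $\eta\le1/(4R^2)$ that equals $0$ on $(-\infty,-1]$, equals $-1$ on $[0,2]$, and equals $1/t$ for large $t$. Define $\Theta$ by $\Theta(0)=0$ and $\Theta'(t)=\exp\int_0^t\eta$. Then $c(1+t^+)\le\Theta'(t)\le C(1+t^+)$, the derivatives $\Theta''$ and $\Theta'''$ are bounded, and
$$\Theta(|t|)-\Theta(t)\le C\{t^-+(t^-)^2\}.$$
Put $W_0(x)=r^2\Theta(|x-a|/r)$ and $K=[-2,2]$.

Given $X_0=x$, we have $|X_1-a|=|\zeta|$, where $\zeta=|T(x)-a|\pm V(x)\varepsilon_1$ and the sign depends only on $x$. Let $t=|x-a|/r$. By (8), the monotonicity of $\Theta$ and Taylor's formula,
$$r^2E\Theta(\zeta/r)\le W_0(x)+\big\{r\Delta(x)+\tfrac12V^2(x)\eta(t)\big\}\Theta'(t)+C/r.$$
If $|x|<r$, then $t\le2$ and the term in braces is at most $-1/4$. Otherwise it is at most $-1/8$. We fix $r_0$ so large that the right-hand side is at most $W_0(x)-cw(x)$.

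By log-concavity, for $y\ge-1$ and $s\ge0$,
$$f(y+s)\le f(y)f(s-1)/f(-1)\le Ce^{-cs}f(y),$$
and the same holds for the mirror image of $f$. Apply this at the noise values for which $0\le\zeta\le V(x)/R$, and average over them. We obtain
$$E\{\zeta^-+(\zeta^-)^2\}\le C\Pr(0\le\zeta\le1)\le CP\mathbf 1_K(x).$$
Therefore $PW_0\le W_0-cw+C_1rP\mathbf 1_K$ for some constant $C_1$.

The function $W_1=W_0+C_1r(1-\mathbf 1_K)$ then satisfies $PW_1\le W_1-cw+C_1r\mathbf 1_K$. Moreover, $P$ maps $x^2$ to $x^2-\kappa\ell+V^2$. Adding a large constant multiple of $W_1$ to $x^2$, we get a function $W$ with
$$0\le W\le Cr^2w^2,\qquad PW\le W-(w+\kappa\ell)+Cr\mathbf 1_K.\tag{10}$$

*The Poisson equation.* We use the regeneration argument of Glynn and Meyn (1996). For $x\in K$, the law $P(x,\cdot)$ dominates $c_1$ times the uniform law on $K$, where $c_1>0$ depends only on $f$ and $R$. After each visit to $K$, draw the next state from this uniform law with probability $c_1$, and from the residual law otherwise. Let $N$ be the time of the first uniform draw.

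The expected number of visits to $K$ before $N$ is at most $1/c_1$. By (10) and optional stopping,
$$E_x\sum_{t<N}(w+\kappa\ell)(X_t)\le Cr^2w^2(x).$$
Since $|h-Eh|\le C(w+\kappa\ell)$, the function $g(x)=E_x\sum_{t<N}[h(X_t)-Eh]$ satisfies $|g|\le Cr^2w^2$. It is thus square integrable.

Conditioning on the first step shows that $g-Pg-(h-Eh)$ is a multiple of $\mathbf 1_K$. Taking stationary expectations shows that the multiple is zero. So $g$ solves (2), and
$$\sigma(h)^2=Eg^2-E(Pg)^2\le2E[(h-Eh)g]\le Cr^2E(|h|w^2).\qquad∎$$

The next lemma describes the persistent regime. The index of the sequence is omitted.

**Lemma 2.** *Consider a sequence of models in $\mathcal C(f,R)$ with $r\to\infty$ and $\min\{\kappa(r),-\kappa(-r)\}=1/r$. Along a subsequence, the following hold.*

*(i) $r\kappa(ry)$ converges pointwise to a nondecreasing function $B(y)\in[-\infty,\infty]$. The interior $\mathcal I$ of $\{|B|<\infty\}$ is nonempty, and $V^2(ry)\to v(y)$ locally uniformly on $\mathcal I$.*

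*(ii) $X_0/r$ converges in law to a variable $Y$ with density $q\propto v^{-1}\exp(-\int2B/v)$ on $\mathcal I$. Denote its distribution function by $Q$.*

*(iii) Let $h$ and $\chi$ both be the identity, or let $h=J\circ F$ and $\chi=J\circ Q$ with $J$ nonconstant and Lipschitz. Put*
$$U(y)=\frac2{v(y)q(y)}\int_y^\infty[\chi(x)-E\chi(Y)]\,q(x)\,dx.\tag{11}$$
*Then $0<EU(Y)^2<\infty$ and*
$$I(f)\,e(h)\longrightarrow\frac{[EU(Y)]^2}{E[v(Y)U(Y)^2]\;E[1/v(Y)]}.\tag{12}$$

**Proof.** By symmetry we may assume that $\kappa(r)=1/r$.

*Step 1: compactness.* The increasing functions $B_r(y)=r\kappa(ry)$ satisfy $B_r(0)=0$ and $B_r(1)=1$. Helly's theorem gives $B$, with $(0,1)\subset\mathcal I$. By $(A_3)$, $V'^2\le1-T'^2\le2\kappa'$ almost everywhere. Hence
$$|V(ry)-V(ry')|^2\le2|y-y'|\,|B_r(y)-B_r(y')|,$$
and the Arzelà–Ascoli theorem completes the proof of (i). By Lemma 1, we may also assume that $X_0/r$ converges in law to some $Y$, and $w^4(X_0)$ is uniformly integrable.

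*Step 2: two bounds on $\kappa$.* On $[0,r]$ we have $\kappa\le1/r$, and on $[r,\infty)$ we have $\ell\ge r$. Thus $\kappa^+\le(1+\kappa\ell)/r$, and (9) gives
$$E|\kappa|=2E\kappa^+\le C/r.\tag{13}$$

Next, define $x_\pm$ by $\kappa(x_\pm)=\pm1$, and let $D(x)$ be the distance from $x$ to $[x_-,x_+]$. This interval has length at least $r\ge2$. For $x>x_+$,
$$x_+-1-D(x)\le T(x)\le x-1,$$
and a symmetric bound holds for $x<x_-$. Inside the interval, $|T(x)-x|\le1$. It follows that $D(T(x))\le\max\{D(x)-1,1\}$ for all $x$.

For an integer $m\ge3$, Taylor's formula and stationarity now give
$$ED^m\le E\max(D-1,1)^m+C_m(1+ED^{m-2}).$$
Hence $ED^{m-1}\le C_m(1+ED^{m-2})$, and all the moments of $D$ are bounded along the sequence. Since $|\kappa|\le1+2D$,
$$E|\kappa|^m\le C_m\quad\text{for every }m.\tag{14}$$

*Step 3: $Y$ has a density on $\mathcal I$.* By (13), $E|B_r(X_0/r)|\le C$. So $Y$ lies in the closure of $\mathcal I$.

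Let $\psi''$ be a smooth compactly supported probability density, with $0\le\psi'\le1$. By Taylor's formula, stationarity and (13),
$$\tfrac12E\psi''(T/r)-o(1)\le r^2E[\psi(X_1/r)-\psi(T/r)]=r^2E[\psi(X_0/r)-\psi(T/r)]\le C.$$
Since $(X_0-T)/r\to0$ in $L^1$, we get $E\psi''(Y)\le C$, with $C$ independent of $\psi$. Thus $Y$ has a bounded density $q$, carried by $\mathcal I$.

*Step 4: identification of $q$.* Let $\mathcal D$ be the set of functions $G$ such that $G'$ is Lipschitz with compact support in $\mathcal I$, and $G''$ is continuous outside a countable set. For $G\in\mathcal D$, put
$$h_G(x)=r^2\{G(x/r)-E[G(X_1/r)\mid X_0=x]\},\qquad\mathcal LG=\tfrac12vG''-BG'.$$
Choose $\epsilon>0$ and a compact interval $\mathcal I_1\subset\mathcal I$ containing the $2\epsilon$-neighbourhood of the support of $G'$. Write $h_G=h_1+h_2$, with $h_2=h_G\mathbf 1\{|\kappa|>\epsilon r\}$.

The function $h_2$ is $O(r^2)$ uniformly. By (14), it vanishes outside a set of probability $O(r^{-m})$ for every $m$. Hence $Eh_2\to0$. Applying (7) to a constant multiple of $h_2/r^2$, we also get $\sigma(h_2)\to0$.

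For $y\notin\mathcal I_1$, we have $|h_1(ry)|=O\big(r^2\Pr(R|\varepsilon_1|>\epsilon r)\big)$, which tends to 0 uniformly. For $y\in\mathcal I_1$, the increment of $X_t/r$ from $y$ is $-B_r(y)/r^2+V(ry)\varepsilon_1/r$. Taylor's formula with integral remainder shows that $h_1$ is uniformly bounded. It also shows that $h_1(ry_r)\to-\mathcal LG(y)$ whenever $y_r\to y$, for all $y$ outside a countable set. By Step 3,
$$\big(X_0/r,\ h_1(X_0)\big)\ \Rightarrow\ \big(Y,\ -\mathcal LG(Y)\big).\tag{15}$$
Since $Eh_G=0$, we get $E\mathcal LG(Y)=0$ for all $G\in\mathcal D$. That is, $(vq)'=-2Bq$ on $\mathcal I$ in the sense of distributions. This proves (ii).

*Step 5: the efficiency.* If $h$ is the identity, replace it by $x/r$, which leaves $e(h)$ unchanged. In both cases of (iii), $h(ry)\to\chi(y)$ uniformly.

Using cut-off functions, choose continuous $\psi_j$ with compact support in $\mathcal I$ such that $E\psi_j(Y)=0$, $\psi_j\to\chi-E\chi(Y)$ pointwise on $\mathcal I$, and $|\psi_j(y)|\le A(1+|y|)$ with $A$ independent of $j$. Define $G_j$ by
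$$G_j'(y)=\frac2{v(y)q(y)}\int_y^\infty\psi_jq.$$
Then $G_j\in\mathcal D$, $-\mathcal LG_j=\psi_j$ outside a countable set, and $G_j'\to U$ pointwise on $\mathcal I$.

For fixed $j$, (15) and (7) give $\sigma\big(h_{G_j}-\psi_j(\cdot/r)\big)=o(r)$. Apply (7) also to a fixed multiple of $h-E\chi(Y)-\psi_j(\cdot/r)$. With $A'$ independent of $j$, we find
$$\limsup_{r\to\infty}r^{-2}\sigma(h-h_{G_j})^2\le A'E\big[|\chi(Y)-E\chi(Y)-\psi_j(Y)|(1+|Y|)^2\big].\tag{16}$$
The right-hand side tends to 0 as $j\to\infty$.

The Poisson equation for $h_{G_j}$ is solved by $r^2G_j(\cdot/r)$. Therefore
$$d_1(h_{G_j})=rG_j'(T(X_0)/r)V(X_0)\varepsilon_1+O(1+\varepsilon_1^2).$$
Since $E\varepsilon_1\phi_f(\varepsilon_1)=1$, it follows that
$$r^{-2}\sigma(h_{G_j})^2\to E[v(Y)G_j'(Y)^2],\qquad r^{-1}M(h_{G_j})\to EG_j'(Y).$$
The same computation for $G_i-G_j$, together with (16), shows that $G_j'(Y)$ is a Cauchy sequence in $L^2$. Its limit is $U(Y)$, which is not zero because $\chi$ is not constant. Using (16) again, we obtain
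$$r^{-2}\sigma(h)^2\to E[v(Y)U(Y)^2],\qquad r^{-1}M(h)\to EU(Y).$$
Finally $\mu\to I(f)E[1/v(Y)]$, which gives (12). ∎

We return to the proof of the theorem. Suppose that $e\to0$ along a sequence of models in $\mathcal C(f,R)$. Theorem 1 gives $M\ge1/2$, so $\sigma\to\infty$. By (7) with $h(x)=x/r$, we have $\sigma^2\le Cr^4$. Hence $r\to\infty$, and eventually equality holds in (6). Along a subsequence, one of two cases occurs.

*Case (a): $\ell(r)-\ell(-r)=1/r$.* Then $|\ell|\le1/r$ on $[-r,r]$, and $|\kappa|\ge r$ outside this interval. Thus
$$r|\ell|\le1+\kappa\ell.\tag{17}$$
Lemma 1 with $h=r\ell$ gives $\sigma(\ell)\le C$. The Poisson equation for $\kappa$ is solved by $g(x)=x$, so $\sigma(\kappa)\le R$. Since $x=(\kappa+\ell)/2$, we conclude that $\sigma\le C$. This is a contradiction.

*Case (b): $\min\{\kappa(r),-\kappa(-r)\}=1/r$.* Lemma 2 applies. For $\chi(y)=y$, the function $U$ is positive on $\mathcal I$. The limit (12) is therefore positive, which is again a contradiction. ∎

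### 5.4 Proof of Theorem 3

The ergodicity condition $L\theta<1$ is classical (Petruccelli and Woolford, 1984). Let $T_\gamma$ be the autoregression function in (4), and put $W(x)=\sqrt\theta\,x^++\sqrt L\,x^-$. Then
$$W(T_\gamma(x)+y)\le\sqrt{L\theta}\,W(x)+W(\gamma+y).$$
Since $f$ is positive and continuous, this drift inequality gives geometric ergodicity and $\|X_0\|\le C(1+|\gamma|)$. In this proof, constants may depend on $L$ and $\theta$.

The regeneration argument of Lemma 1 gives a solution $g$ of (2), for $h(x)=x$, with at most linear growth. Moreover $\sigma>0$, since otherwise the positivity of $f$ would force $g$ to be constant almost everywhere.

Let $m(\gamma)$ be the stationary mean. We first check that $m'(\gamma)=M$. The function $\Gamma(y)=Eg(y+\varepsilon_1)$ has the continuous derivative $\Gamma'(y)=E[g(y+\varepsilon_1)\phi_f(\varepsilon_1)]$, of at most linear growth. Integrating (2) against the stationary law $\pi_{\gamma+\delta}$ gives
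$$m(\gamma+\delta)-m(\gamma)=\int\{\Gamma(T_\gamma(x)+\delta)-\Gamma(T_\gamma(x))\}\,\pi_{\gamma+\delta}(dx).$$
As $\delta\to0$, the laws $\pi_{\gamma+\delta}$ have bounded second moments. They converge weakly to $\pi_\gamma$, by uniqueness of the stationary law. Hence $m'(\gamma)=E\Gamma'(T_\gamma(X_0))=M$.

It now suffices to show that $m(\gamma)\to+\infty$ both as $\gamma\to+\infty$ and as $\gamma\to-\infty$. Indeed, $m'$ then vanishes at a minimum of $m$, and is negative somewhere to the left of it.

Since $L>\theta$, (4) gives $m\ge\gamma-\theta m$. This settles the case $\gamma\to+\infty$.

Let $\gamma=-A$ with $A\to\infty$. Every weak limit of the law of $X_0/A$ is invariant under the decreasing map $\mathcal T(y)=-1+Ly^--\theta y^+$. The orbits of $\mathcal T\circ\mathcal T$ are monotone, so such a limit is carried by the fixed points of $\mathcal T\circ\mathcal T$. These are
$$y_0=-\frac1{1+L},\qquad y_+=\frac{L-1}{1-L\theta},\qquad y_-=-\frac{1-\theta}{1-L\theta}.$$
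The points $y_\pm$ are exchanged by $\mathcal T$, so they receive equal mass.

To exclude $y_0$, fix $0<\epsilon<|y_0|$ and let $O=\{x:|x/A-y_0|<\epsilon\}$. If $X_t\notin O$, then $|T_\gamma(X_t)/A-y_0|\ge L\epsilon$. So the probability of entering $O$ at a given step is at most $Ce^{-c\epsilon A}$. If $X_0,\dots,X_j$ all lie in $O$, then
$$\Big|(-L)^j(X_0-Ay_0)+\sum_{i=1}^j(-L)^{j-i}\varepsilon_i\Big|<\epsilon A.$$
This event has probability at most $CAL^{-j}$, because $\varepsilon_1$ has a bounded density. Hence
$$\Pr(X_j\in O)\le CAL^{-j}+Cje^{-c\epsilon A},$$
which tends to 0 for $j=\lceil A\rceil$. By stationarity, $y_0$ receives no mass. Therefore
$$\frac{m(-A)}A\longrightarrow\frac{y_++y_-}2=\frac{L+\theta-2}{2(1-L\theta)}>0.\qquad∎$$

### 5.5 Proof of Theorem 4

We need two inequalities for log-concave laws. We claim no novelty for them, and include proofs for completeness. The first is the one-dimensional form of the $H^{-1}$ bound used in the thin-shell problem (Klartag, 2009; Klartag and Lehec, 2025). To our recollection, the sharp constant and the argument below appear, in every dimension, in a 2026 preprint of Chen and Klartag. The second is a variant of the inequality of Favard (1933) for concave functions.

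**Lemma 3.** *Let $Y$ have a log-concave density $q$ and distribution function $Q$.*

*(i) The function $\tau(y)=q(y)^{-1}\int_y^\infty(x-EY)q(x)\,dx$ satisfies $E\tau(Y)^2\le2[E\tau(Y)]^2$.*

*(ii) The function $U=Q(1-Q)/q$ satisfies $EU(Y)^2\le\frac43[EU(Y)]^2$.*

*Both are equalities for exponential laws.*

**Proof.** (i) Integration by parts gives $\operatorname{Cov}(Y,\psi(Y))=E[\tau(Y)\psi'(Y)]$. In particular, $E\tau(Y)=\operatorname{Var}Y$.

Convolve $q$ with a narrow Gaussian density, multiply by a wide one, and renormalize. By Fatou's lemma, it suffices to treat these approximations. So let $q=e^{-\varphi}$, with $\varphi$ smooth on $\mathbb R$ and $\varphi''$ between two positive constants. Then $\tau$ is bounded, and $\tau'$ and $\tau''$ grow at most polynomially.

From $\tau'=\varphi'\tau-(y-EY)$ we get
$$(q\tau')'=q(\varphi''\tau-1)\ge-q.$$
Multiplying by $\tau^2$ and integrating by parts gives $2E[\tau\tau'^2]\le E\tau^2$.

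Let $Y'$ be an independent copy of $Y$. The Cauchy–Schwarz inequality gives the classical variance bound (cf. Cacoullos, 1982)
$$\operatorname{Var}\tau(Y)\le\tfrac12E\Big[(Y-Y')\int_{Y'}^Y\tau'^2\Big]=E[\tau\tau'^2].$$
Thus $\operatorname{Var}\tau(Y)\le\frac12E\tau(Y)^2$, which is (i).

(ii) The function $q\circ Q^{-1}$ is positive and concave on $(0,1)$. Hence $u=U\circ Q^{-1}$ is continuous and bounded, $u(s)/s$ is nonincreasing, and $u(s)/(1-s)$ is nondecreasing.

Let $\lambda(t)$ be the Lebesgue measure of $\{u<t\}$, and take $0<t'<t<\sup u$. On a component $(s_1,s_2)$ of $\{u<t\}$ with $s_2<1$, we have
$$u(s)\ge ts/s_2\ge t(s-s_1)/(s_2-s_1).$$
So $\{u<t'\}$ occupies at most a fraction $t'/t$ of this component. The same holds, symmetrically, for a component $(s_1,1)$. Therefore $\lambda(t)/t$ is nondecreasing on $(0,\sup u)$.

Put $m=\int_0^1u$. The function $\lambda(t)-\min\{1,t/(2m)\}$ on $(0,\infty)$ is thus first nonpositive and then nonnegative, and its integral is zero. Its integral against $2t$ is consequently nonnegative. That integral equals $\frac43m^2-\int_0^1u^2$, which proves (ii).

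For an exponential law on $(0,\infty)$, $\tau(y)$ is proportional to $y$ and $u(s)$ is proportional to $s$. This gives the equalities. ∎

Now take a sequence of models in $\mathcal C(f,1)$ with $\varrho=\operatorname{Corr}(X_0,X_1)\to1$. Since
$$1\le E(X_1-X_0)^2=2(1-\varrho)\operatorname{Var}X_0,$$
we have $\operatorname{Var}X_0\to\infty$. By Lemma 1, $r\to\infty$.

Case (a) of Section 5.3 cannot occur infinitely often. Indeed, (17) would give $\ell^2\le2|x\ell|\le2w(1+\kappa\ell)$, and hence
$$2(1+\varrho)\operatorname{Var}X_0\le E(X_0+X_1)^2=E\ell^2+1\le C.$$

Lemma 2 therefore applies to every subsequence, with $v\equiv1$. The density $q\propto\exp(-2\int B)$ is log-concave because $B$ is nondecreasing. Formula (11) gives $U=2\tau$ for the sample mean, and $U=Q(1-Q)/q$ for Wilcoxon scores. By (12) and Lemma 3, the limits in (i) and (ii) are at least $1/2$ and $3/4$.

For $T(x)=(1-\delta^3)(x-\delta)^+$, we are in case (b) with $r\sim1/\delta$. Here $B=1$ on $(0,\infty)$ and $B=-\infty$ on $(-\infty,0)$, so $Y$ is exponential. By (14), $E(X_1-X_0)^2$ stays bounded while $\operatorname{Var}X_0\to\infty$, so $\varrho\to1$. The equality cases of Lemma 3 complete the proof of (i) and (ii).

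For (iii), use this sequence of models and its mirror image. Their limit densities are $q=2(1-Q)$ and $q=2Q$. Put
$$\Psi(s)=\Big|\int_s^1\Big(J-\int_0^1J\Big)\Big|,\qquad\mathcal R(\Psi)=\Big(\int_0^1\frac{\Psi(s)}s\,ds\Big)^2\Big/\int_0^1\frac{\Psi(s)^2}{s^2}\,ds.$$
By (12), $e_*(J)$ is at most the smaller of $\mathcal R(\Psi)$ and $\mathcal R(\Psi(1-\cdot))$. By the triangle inequality in $L^2$, it is then at most $\mathcal R(\Sigma)$, where $\Sigma(s)=\Psi(s)+\Psi(1-s)$. The symmetry of $\Sigma$ and the Cauchy–Schwarz inequality give
$$\Big(\int_0^1\frac\Sigma s\Big)^2=\frac14\Big(\int_0^1\frac\Sigma{s(1-s)}\Big)^2\le\frac14\int_0^1\Big(\frac{\Sigma^2}{s^2}+\frac{\Sigma^2}{(1-s)^2}\Big)\int_0^1\frac{ds}{s^2+(1-s)^2}=\frac\pi4\int_0^1\frac{\Sigma^2}{s^2}.$$
Hence $e_*(J)\le\pi/4$. ∎
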